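\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\relu}{\varphi}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\nmax}[1]{\lVert #1\rVert_{\max}}

\title{Random Convolutional Networks with Logarithmically Many Filters per Pixel Contain Input-Dependent Strong Lottery Tickets for Targets of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

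\begin{abstract}
According to the Strong Lottery Ticket Hypothesis (SLTH), pruning is enough to turn a large random network into a good one. Its structured version for Convolutional Neural Networks (CNNs), due to da Cunha, d'Amore and Natale, removes filters and also applies a block mask to the weights. Their statement lets the subnetwork depend on the input, although their proof does not use this freedom. We ask whether the freedom can replace the block mask, and we determine the price. For inputs with $m$ pixels and a fixed target architecture, $O(m\log(m/\eps))$ filters per layer suffice to reach error $\eps$ by filter removal alone. For small $\eps$, a two-layer random CNN needs that many even to copy a channel. At this width the size of the target ceases to matter: a single random six-layer CNN serves normalised targets of every depth and width. For dense networks, we obtain the optimal order $m\log(1/\eps)$ for the number of random neurons needed to fit $m$ real labels to high accuracy by neuron pruning.

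The main tool is a multidimensional random subset-sum theorem for symmetric distributions. It needs neither a density nor a well-conditioned covariance, and its sample size is nearly linear in the dimension.
\end{abstract}

\section{Introduction}

Neural networks usually have far more parameters than they end up needing, and pruning is a standard way to discard the excess. \citet{FC19} observed that sparse trainable subnetworks are already present at initialisation, and \citet{Ram20} found subnetworks that need no training at all. The \emph{Strong Lottery Ticket Hypothesis (SLTH)} asserts that sufficiently large random networks contain such subnetworks. It is well understood when weights can be deleted one by one.

Deleting whole neurons or filters is more attractive, since what remains is a smaller dense network. It is also much more restrictive, and there are strong negative results for it \citep{Mal20,Fer26}. \citet{dCdAN23} obtained a structured SLTH for CNNs by combining filter removal with a \emph{channel-blocked mask}, which connects each filter of the odd layers to a single input channel. Their conclusion reads
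\begin{equation}\label{eq:supmin}
\sup_X\ \min_{g\in\cG}\ \nmax{f(X)-g(X)}\le\eps,
\end{equation}
where $f$ is the target and $\cG$ is the class of pruned networks. In this order of quantifiers, $g$ may depend on the image $X$, but it must serve all pixels of $X$. Their proof gives more, namely one $g$ for all images. Yet \eqref{eq:supmin} has a meaning of its own: it describes what is achievable by \emph{dynamic} filter pruning, in which the active filters are selected for each input. We ask whether \eqref{eq:supmin} survives without the block mask, and at what width.

The difficulty lies in the \emph{Random Subset-Sum Problem (RSSP)}, on which most proofs of the SLTH rest.

\begin{theorem}[\citealp{Lue98}]
There is a constant $C$ such that, for $\eps\in(0,1/3)$ and $n\ge C\log(1/\eps)$, the subset sums of $n$ independent uniform samples from $[-1,1]$ come within $\eps$ of every point of $[-1,1]$ with probability at least $1-\eps$.
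\end{theorem}

The block mask removes the nonlinearity from the problem. After masking, each filter contributes a \emph{normally-scaled normal (NSN)} vector, that is, a standard normal scalar times an independent standard normal vector. Without the mask, and in the simplest case, a filter with incoming weights $v$ and outgoing weight $u$ contributes
\begin{equation}\label{eq:feature}
u\cdot\bigl(\relu(\langle v,x_1\rangle),\ldots,\relu(\langle v,x_m\rangle)\bigr)\in\R^m,
\end{equation}
where $\relu$ is the ReLU and $x_1,\ldots,x_m$ are the pixels. This vector is still normally scaled, but what is scaled is far from normal. For a colour image it lies in a three-dimensional subset of $\R^m$, and similar pixels make its covariance arbitrarily ill-conditioned. We show that the random sign of the scalar can take the place of all regularity assumptions.

\subsection*{Contributions}
\begin{itemize}
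\item We prove a multidimensional subset-sum theorem for symmetric distributions in $\R^k$, with a sample size nearly linear in $k$ and an exponentially small failure probability (Theorem~\ref{thm:mrss}).
\item We prove \eqref{eq:supmin} with filter removal only, using logarithmically many filters per pixel and channel (Theorem~\ref{thm:filter}). We show that the dependence on the number of pixels is necessary (Theorem~\ref{thm:lower}).
\item We show that six random layers of such width suffice for targets of any depth and width, and that the number of filters is optimal at high accuracy (Theorem~\ref{thm:universal}).
\item We deduce that neuron pruning fits arbitrary labels on $m$ separated points with $O(m\log(m/\eps))$ random neurons (Corollary~\ref{cor:memo}). The earlier bound was polynomial in $m$ and $1/\eps$.
\end{itemize}

\section{Related Work}

\subsection{SLTH}
\citet{Mal20} proved the SLTH for weight pruning of dense networks with polynomial overparameterization. \citet{Ors20} and \citet{Pen20} made the overhead logarithmic, the latter through the RSSP. \citet{dCNV22} and \citet{Bur22} treated CNNs. All these works construct one subnetwork for the whole input domain. To our knowledge, the following variant has not been studied.

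\begin{question}
How many filters does a random CNN need so that, for every target and every input, some choice of filters reproduces the output of the target up to error $\eps$?
\end{question}

\subsection{Structured pruning}
The closest work is \citet{dCdAN23}, which we discuss in Section~\ref{sec:comparison}. Dynamic filter pruning of trained networks was developed by \citet{Lin17} and \citet{Gao19}, among others. \citet{Fer26} showed that neuron pruning of one random hidden layer needs width $\Omega(1/\eps)$ to approximate a single ReLU on a ball. Our Theorem~\ref{thm:lower} borrows their idea of following breakpoints along a curve of inputs. Our upper bounds show that the exponential gap which they found between neuron and weight pruning disappears on any fixed number of inputs.

For a dataset of $m$ points, \citet{Mal20} fit the labels by neuron pruning of one hidden layer, followed by a rescaling of the output. Their width is polynomial in $m$, in $1/\eps$ and in the inverse of the least eigenvalue of a kernel matrix. We use five hidden layers and need no rescaling. Memorisation with freely chosen weights is a classical subject, from which we take the strategy of projecting the data and interpolating in low dimension \citep{Zha17,VYS22}.

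\subsection{RSSP}
In dimension $k$, second-moment arguments were given by \citet{BDHT23} and \citet{Bec22}. The latter cover a cube with $O(k^3\log(1/\eps)\log(k/\eps))$ normal vectors. \citet{dCdAN23} hit a given target with constant probability using $O(k^4\log(k/\eps))$ NSN vectors. The Fourier-analytic theorem of \citet{BDM23} has exponentially small failure probability, but assumes anti-concentration and a sample of polynomial size. These results do not cover \eqref{eq:feature}.

Like \citet{Lue98}, we expose the samples one at a time. We also use the fact that a collision between two signed sums yields a vanishing subset sum, which is familiar from subset-sum hashing \citep{IN96}. The square-root martingale in Lemma~\ref{lem:signs} is the usual Hellinger device for likelihood ratios.

\section{Preliminaries and contribution}

We write $[n]=\{1,\ldots,n\}$ and $\relu(t)=\max\{t,0\}$. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\nmax{\cdot}$ are entrywise, also for matrices and tensors. Throughout, $\eps\in(0,1/2]$. The letters $C\ge1$ and $\gamma\in(0,1]$ denote constants, universal unless stated otherwise, whose values may change between occurrences.

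A \emph{batch} $X\in\R^{m\times c}$ is a list of $D\times D$ images with $c$ channels and $m$ pixels in total. Thus $m=D^2$ is the case of one image, while $D=1$ is the case of a dense network evaluated on $m$ data points. A kernel $K\in\R^{\sqrt d\times\sqrt d\times c\times c'}$ has $c'$ filters and acts on each image by
\[
(K*X)_{r,s,k}=\sum_{i,j\in[\sqrt d]}\ \sum_{t\in[c]}K_{i,j,t,k}\,X_{r-i+1,s-j+1,t},
\]
with zero padding. This is the convention of \citet{dCdAN23}. We assume $\sqrt d\le D$, as further entries would only meet padding, so $d\le m$. Clearly $\nmax{K*X}\le\|K\|_1\nmax X$.

A CNN is a map
\begin{equation}\label{eq:cnn}
X\mapsto K^{(\ell)}*\relu\bigl(K^{(\ell-1)}*\cdots\relu(K^{(1)}*X)\bigr).
\end{equation}
It is \emph{random} if all its weights are independent standard normals. For a CNN $N$, let $\cG(N)$ be the class of networks obtained by deleting filters of hidden layers, together with the corresponding channels of the following layers. No other modification is allowed.

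\begin{theorem}[SLTH by filter removal]\label{thm:filter}
Let $\cF$ be the class of CNNs \eqref{eq:cnn} with $K^{(i)}\in\R^{\sqrt{d_i}\times\sqrt{d_i}\times c_{i-1}\times c_i}$ and $\|K^{(i)}\|_1\le1$. Let $N$ be a random CNN with $2\ell$ layers, where layer $2i-1$ has $n_i$ filters of any spatial size and layer $2i$ has $c_i$ filters of size $\sqrt{d_i}\times\sqrt{d_i}$. Suppose that
\[
n_i\ge Cm(c_{i-1}+c_i)\log\frac{mc_{i-1}c_i\ell}{\eps}\qquad\text{for all }i\in[\ell].
\]
Then, with probability at least $1-\eps$, every $f\in\cF$ satisfies
\[
\sup_{X\in[-1,1]^{m\times c_0}}\ \min_{g\in\cG(N)}\nmax{f(X)-g(X)}\le\eps .
\]
\end{theorem}

The factor $m$ cannot be avoided, even for one very simple target.

\begin{theorem}[Lower bound]\label{thm:lower}
In the setting of Theorem~\ref{thm:filter}, let $\ell=1$, $c_0\ge2$ and $m\ge4$, and let all filters be $1\times1$. Let $f$ copy the first input channel to the first output channel and set the other output channels to zero. If
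\[
1\le n_1\le\gamma\min\bigl\{mc_1\log(1/\eps),\ \eps^{-1/8}\bigr\},
\]
then, with probability at least $9/10$, some $X\in[-1,1]^{m\times c_0}$ satisfies $\nmax{f(X)-g(X)}>\eps$ for all $g\in\cG(N)$.
\end{theorem}

So, for $2\le c_0=O(c_1)$ and $\eps\le(mc_1)^{-9}$, the required width is $\Theta(mc_1\log(1/\eps))$. Our next result shows that a width of this order achieves much more.

\begin{definition}[Local map]
The \emph{patch} of an image at $(r,s)$ is the vector $(X_{r-i+1,s-j+1,t})_{i,j\in[\sqrt d],\,t\in[c_0]}$. The class $\cL_{d,L}$ consists of the maps $\R^{m\times c_0}\to\R^{m\times c}$ that apply to every patch one positively homogeneous function $\Phi\colon\R^{dc_0}\to\R^c$ whose coordinates are $L$-Lipschitz for $\|\cdot\|_2$.
\end{definition}

A CNN with $\|K^{(i)}\|_1\le1$ for all $i$ belongs to $\cL_{d,1}$ as soon as $\sqrt d\ge\min\{D,1+\sum_i(\sqrt{d_i}-1)\}$. Indeed, it is homogeneous and $1$-Lipschitz for $\nmax\cdot$. Since the padding is one-sided and there are no biases, padding the input once is equivalent to padding every layer. In particular, $\cL_{D^2,1}$ contains all such CNNs with $c_0$ input and $c$ output channels, whatever their depth, hidden widths and kernel sizes.

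\begin{theorem}[Targets of any size]\label{thm:universal}
Let $L\ge1$. Let $N$ be a random six-layer CNN with $c_0$ input channels, $c$ output channels and $n$ filters in each hidden layer. Its second layer has size $\sqrt d\times\sqrt d$ and the others have size $1\times1$. Say that a class $\cG$ is \emph{universal at $X$} if $\min_{g\in\cG}\nmax{f(X)-g(X)}\le\eps$ for all $f\in\cL_{d,L}$.
\begin{enumerate}
\item[(a)] Fix $X\in[-1,1]^{m\times c_0}$. If $n\ge Cm\bigl(\sqrt L+c\log\frac{mc_0c}{\eps}\bigr)$, then $\cG(N)$ is universal at $X$ with probability at least $1-\eps$.
\item[(b)] If $n\ge Cm\bigl(\sqrt L+(c_0+c)\log\frac{mc_0c}{\eps}\bigr)$, then, with probability at least $1-\eps$, $\cG(N)$ is universal at every $X\in[-1,1]^{m\times c_0}$.
\item[(c)] If $c_0\ge2$, there is an $X\in[-1,1]^{m\times c_0}$ such that any CNN $N'$ for which $\cG(N')$ is universal at $X$ has at least $mc\log_2\frac1{5m\eps}$ hidden filters, whatever its depth and weights.
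\end{enumerate}
\end{theorem}

Parts (a) and (b) make no assumption on the patches, which may be repeated, nearly equal or linearly dependent. Separation only becomes relevant when the labels are arbitrary.

\begin{corollary}[Memorisation by neuron pruning]\label{cor:memo}
Let $x_1,\ldots,x_m$ be unit vectors, in any dimension, at pairwise distance at least $\Delta$. Let $N$ be a random dense network with one output and five hidden layers of width $n\ge Cm(\Delta^{-1/2}+\log(m/\eps))$. With probability at least $1-\eps$, for every $y\in[-1,1]^m$ there is a $g\in\cG(N)$ with $\max_i|g(x_i)-y_i|\le\eps$. Any network with this property has at least $m\log_2(1/\eps)$ hidden neurons.
\end{corollary}

We now state the subset-sum theorem. A distribution $\mu$ is \emph{symmetric} if it is invariant under $x\mapsto-x$. Its samples may lie in a subspace or a lattice, so the admissible targets must be described in terms of $\mu$. The following notion is a weak form of complete mixability \citep{WW11}.

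\begin{definition}[Attainable vector]
A vector $z$ is \emph{$(b,p)$-attainable} for $\mu$ if there are random vectors $Y^1,\ldots,Y^b$, each with law $\mu$ but arbitrarily dependent, such that $\Pr[Y^1+\cdots+Y^b=z]\ge p$.
\end{definition}

\begin{theorem}[Symmetric multidimensional RSSP]\label{thm:mrss}
For every $b\in\mathbb N$ and $p\in(0,1]$ there are $C,\gamma>0$, depending only on $b$ and $p$, with the following property. Let $X_1,\ldots,X_n$ be independent samples from a symmetric distribution $\mu$ on $\R^k$ with $\E\nmax{X_1}\le R$, where $R\ge1$, and suppose that
\[
n\ge Ck\log(nR/\eps).
\]
Let $z$ be a sum of at most $\gamma n$ vectors that are $(b,p)$-attainable for $\mu$. Then, with probability at least $1-e^{-\gamma n}$, some $S\subseteq[n]$ satisfies $\nmax{z-\sum_{i\in S}X_i}\le\eps$.
\end{theorem}

We shall remove $n$ from such logarithms without comment: for every $C$ there is a $C'$ such that $n\ge C'a\log(as)$ implies $n\ge Ca\log(ns)$, for all $a\ge1$ and $s\ge2$.

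\subsection{Comparison with the block-masked result}\label{sec:comparison}
\begin{itemize}
\item \citet[Theorem 3.1]{dCdAN23} use $O\bigl(c_{i-1}d_i^5c_i^5\log^2(d_ic_ic_{i-1}\ell/\eps)\bigr)$ filters in layer $2i-1$. Theorem~\ref{thm:filter} has the same targets, depth and order of quantifiers. It needs neither the block mask nor $1\times1$ odd layers, and its bound is nearly linear in the numbers of channels.
\item Their bound does not depend on the resolution, and their subnetwork does not in fact depend on the input. Theorem~\ref{thm:lower} shows that the mask is responsible for both features: without it, either one forces a width polynomial in $1/\eps$.
\item They conjectured that the subset-sum bound should be almost linear in the dimension. For subsets of unrestricted size, this follows as a by-product (Remark~\ref{rem:nsn}).
\end{itemize}

\section{Analysis}

We first prove Theorem~\ref{thm:mrss}, then the upper bounds for pruning, and finally the lower bounds. Three auxiliary lemmas are proved in Appendix~\ref{app:tools}.

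\subsection{Multidimensional Random Subset Sum for symmetric vectors}

We walk from $0$ to $z$ while exposing the samples, and count the subsets that sum to our current position. A step is blocked if it reduces this count by more than half. If a random step is often blocked, then so is the negative of the next sample. But in that event the sign of the sample can be predicted from the total sum and the later signs. The total sum carries few bits, so this cannot happen often. The next lemma makes the last point precise.

Fix $x_1,\ldots,x_r\in\R^k$ and let $\xi_1,\ldots,\xi_r$ be independent uniform signs. Define
\[
\nu_t(y)=\Bigl|\Bigl\{S\subseteq[t]:\sum_{i\in S}\xi_ix_i=y\Bigr\}\Bigr|,
\qquad\text{so that}\qquad
\nu_t(y)=\nu_{t-1}(y)+\nu_{t-1}(y-\xi_tx_t).
\]
For a sequence $w=(w_1,\ldots,w_r)$ in $\R^k$, put
\[
q_t(w)=\frac{\nu_{t-1}(w_t)}{\nu_t(w_t)},\qquad H(w)=\bigl|\{t:q_t(w)>2/3\}\bigr|,
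\]
with the convention $0/0=1/2$. Let $\theta=\frac12\bigl(\sqrt{4/3}+\sqrt{2/3}\bigr)<1$.

\begin{lemma}[Few signs are predictable]\label{lem:signs}
Suppose that $\sum_{i\le r}\xi_ix_i$ takes at most $Q$ values. Then, for every deterministic sequence $w$,
\[
\E\Bigl[\theta^{-H(w)}\prod_{t=1}^r\sqrt{2q_t(w)}\Bigr]\le Q.
\]
\end{lemma}

\begin{proof}
Let $\Sigma_t=\sum_{i\le t}\xi_ix_i$, and let $\sigma_t(y)$ be the number of $\zeta\in\{\pm1\}^t$ with $\sum_{i\le t}\zeta_ix_i=y$. The function $\sigma_t$ is deterministic and satisfies $\sigma_t(y)=\sigma_{t-1}(y-x_t)+\sigma_{t-1}(y+x_t)$. Flipping the signs indexed by $S$ turns $\Sigma_t$ into $\Sigma_t-2\sum_{i\in S}\xi_ix_i$. Hence
\begin{equation}\label{eq:flip}
\nu_t(y)=\sigma_t(\Sigma_t-2y).
\end{equation}
For each possible value $y$ of $\Sigma_r$ and each $s\in\{\pm1\}$, define
\[
\Sigma_t^y=y-\sum_{i>t}\xi_ix_i,\qquad
q_t^y(s)=\frac{\sigma_{t-1}(\Sigma_t^y-2w_t-sx_t)}{\sigma_t(\Sigma_t^y-2w_t)} .
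\]
The numbers $q_t^y(1)$ and $q_t^y(-1)$ sum to one and depend only on $\xi_{t+1},\ldots,\xi_r$. Let $I_t^y$ indicate that one of them exceeds $2/3$. The quantity $\frac12\bigl(\sqrt{2q}+\sqrt{2(1-q)}\bigr)$ is at most $1$ on $[0,1]$, and at most $\theta$ when $q\notin[1/3,2/3]$. Therefore
\[
\E\Bigl[\theta^{-I_t^y}\sqrt{2q_t^y(\xi_t)}\ \Big|\ \xi_{t+1},\ldots,\xi_r\Bigr]\le1 .
\]
Integrating over $\xi_1$, then $\xi_2$, and so on, we find that $\Pi^y=\prod_t\theta^{-I_t^y}\sqrt{2q_t^y(\xi_t)}$ has expectation at most $1$.

On the event $\Sigma_r=y$ we have $\Sigma_t^y=\Sigma_t$. Then \eqref{eq:flip} gives $q_t^y(\xi_t)=q_t(w)$, and so $\sum_tI_t^y\ge H(w)$. The random variable in the statement is thus at most $\sum_y\Pi^y$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:mrss}}

Put $r=\lfloor n/b\rfloor$ and $\eta=p/(4b)$. Taking $C$ large makes $n$ large, so we may assume $r\ge n/(2b)$. Choose $\gamma_0\in(0,\eta/4]$ such that
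\begin{equation}\label{eq:gamma}
2^{\gamma_0/2}(e/\gamma_0)^{\gamma_0}\le\theta^{-\eta/(16b)}.
\end{equation}
With $\gamma\le\gamma_0/(2b)$, we can write $z=z_1+\cdots+z_T$, where $T\le\gamma_0r$ and each $z_a$ is attainable.

\paragraph{Rounding.}
Let $R'=2bR/p$ and $\delta=\eps/(2n)$. If $\nmax x\le R'$, let $\rho(x)\in\delta\mathbb Z^k$ be obtained by rounding each coordinate towards zero. Otherwise let $\rho(x)=0$. The map $\rho$ is odd. A signed sum of $r$ rounded vectors takes at most
\begin{equation}\label{eq:Q}
Q=(1+2rR'/\delta)^k\le\Bigl(1+\frac{8n^2R}{p\eps}\Bigr)^k\le\theta^{-\eta r/(16b)}
\end{equation}
values, where the last inequality holds for $C$ large.

\paragraph{The walk.}
Form $b$ disjoint groups of samples $X_1^j,\ldots,X_r^j$, for $j\in[b]$. Let $\nu_t^j(y)$ count the subsets of $[t]$ over which the vectors $\rho(X_i^j)$ sum to $y$. For every $t\in[r]$ and $a\in[T]$, draw a \emph{proposal} $(Y_{t,a}^1,\ldots,Y_{t,a}^b)$ from the coupling that attains $z_a$. Proposals are independent of each other and of the samples. A proposal is \emph{valid} if it sums to $z_a$ and each of its $b$ vectors has maximum norm at most $R'$. By Markov's inequality, this has probability at least $p-bR/R'=p/2$.

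Each group has a position, initially $w_0^j=0$. In round $t\in[r]$, call a vector $y$ \emph{blocked in group $j$} if
\[
\nu_{t-1}^j(w_{t-1}^j+y)<\tfrac12\,\nu_{t-1}^j(w_{t-1}^j).
\]
Suppose that $a-1<T$ moves have been made so far. We make a \emph{move} if proposal $(t,a)$ is valid and, for every $j$, the vector $\rho(Y_{t,a}^j)$ is not blocked in group $j$. A move sets $w_t^j=w_{t-1}^j+\rho(Y_{t,a}^j)$ for all $j$. In every other round, $w_t^j=w_{t-1}^j$.

Since $\nu_0^j(0)=1$ and $\nu_t^j(w_t^j)\ge\nu_{t-1}^j(w_t^j)\ge\frac12\nu_{t-1}^j(w_{t-1}^j)$, every position is a subset sum of the rounded samples of its group. Suppose that all $T$ moves are made. Take the union of subsets representing $w_r^1,\ldots,w_r^b$, and discard the samples that were rounded to zero. Undoing the rounding of at most $n$ samples and $bT\le n$ proposed vectors, we obtain a subset sum within $2n\delta=\eps$ of $z$. It remains to bound the probability of making fewer than $T$ moves.

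\paragraph{Many rounds are active.}
Call round $t$ \emph{active} if all $T$ moves were made earlier, or a move is made in it, or $-\rho(X_t^j)$ is blocked in group $j$ for some $j$. Condition on the samples and proposals of the earlier rounds, and suppose that moves remain to be made. Let $\beta_j$ be the probability that $\rho(Y)$ is blocked in group $j$, for a fresh $Y\sim\mu$.

If all $\beta_j\le\eta$, a move is made with probability at least $p/2-b\eta\ge\eta$. If some $\beta_j>\eta$, then by symmetry $-\rho(X_t^j)$ is blocked with probability $\beta_j>\eta$. The number of active rounds therefore dominates a binomial variable with parameters $r$ and $\eta$. By the Chernoff bound, it is at least $\eta r/2$ except with probability $e^{-\eta r/8}$.

Let $q_t^j=\nu_{t-1}^j(w_t^j)/\nu_t^j(w_t^j)$ and $H_j=|\{t:q_t^j>2/3\}|$. If round $t$ has no move and $-\rho(X_t^j)$ is blocked in group $j$, the recursion for $\nu_t^j$ gives $q_t^j>2/3$. Hence, if there are at least $\eta r/2$ active rounds and fewer than $T\le\eta r/4$ moves, then
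\begin{equation}\label{eq:manyH}
H_j\ge\eta r/(4b)\qquad\text{for some }j.
\end{equation}

\paragraph{Few samples are blocked.}
Fix $j$. Telescoping, and using $\nu_r^j\le2^r$, we always have
\[
\prod_{t=1}^r2q_t^j=\frac{2^r}{\nu_r^j(w_r^j)}\prod_{t=1}^r\frac{\nu_{t-1}^j(w_t^j)}{\nu_{t-1}^j(w_{t-1}^j)}\ge2^{-T}.
\]
By symmetry, we may generate the samples so that $\rho(X_t^j)=\xi_tx_t$, with uniform signs $\xi_t$ independent of each other, of the vectors $x_t$ and of the proposals. Condition on the vectors $x_t$ and on all proposals. The sequence $(w_t^j)_t$ is then determined by the set of rounds in which a move is made. It therefore belongs to a family $\mathcal W$, not depending on the signs, of at most $\sum_{i\le\gamma_0r}\binom ri\le(e/\gamma_0)^{\gamma_0r}$ sequences. Consequently,
\[
\theta^{-H_j}\le2^{T/2}\sum_{w\in\mathcal W}\theta^{-H(w)}\prod_{t=1}^r\sqrt{2q_t(w)}.
\]
Lemma~\ref{lem:signs}, with \eqref{eq:gamma} and \eqref{eq:Q}, gives $\E\,\theta^{-H_j}\le\theta^{-\eta r/(8b)}$. By Markov's inequality, \eqref{eq:manyH} has probability at most $b\,\theta^{\eta r/(8b)}$.

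The total failure probability is at most $e^{-\eta r/8}+b\,\theta^{\eta r/(8b)}$. This is at most $e^{-\gamma n}$ for $\gamma$ small and $C$ large. \qed

\begin{remark}[NSN vectors]\label{rem:nsn}
Let $\alpha\in\R^k$ with $\|\alpha\|_2\le1$. By Lemma~\ref{lem:coupling}, we can couple standard normal scalars $Z,Z'$ and, independently, standard normal vectors $G,G'$ so that $(Z-Z')(G-G')=\alpha$ with probability at least $1/4$. Expanding the product shows that $\alpha$ is $(4,1/4)$-attainable for the NSN distribution. Now apply Theorem~\ref{thm:mrss} with a union bound over a net. For $n\ge Ck\log(k/\eps)$, with probability at least $1-e^{-\gamma n}$, the subset sums of $n$ NSN vectors approximate every $z$ with $\|z\|_2\le\gamma n$ up to $\eps$.
\end{remark}

\subsection{Proving SLTH for filter pruning}

A \emph{block} from $c$ to $c'$ channels is a random two-layer CNN $U*\relu(V*X)$, where $V$ has shape $\sqrt{d'}\times\sqrt{d'}\times c\times n$ and $U$ has shape $\sqrt d\times\sqrt d\times n\times c'$. Let $v_i$ be filter $i$ of $V$, and let $u_i$ be channel $i$ of $U$. Keeping the filters in $S\subseteq[n]$ gives
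\[
N_S(X)=\sum_{i\in S}u_i*\relu(v_i*X).
\]
All the maps $N_S$ are $\Lambda$-Lipschitz for $\nmax\cdot$, where
\begin{equation}\label{eq:lip}
\Lambda=\sum_{i=1}^n\|u_i\|_1\|v_i\|_1,\qquad\E\Lambda\le ndd'cc'.
\end{equation}

\begin{definition}[Cost of a kernel]
A kernel is \emph{elementary} if $K_{i,j,t,k}=\alpha_{i,j,k}\beta_t$ with $\|\alpha\|_2,\|\beta\|_2\le1$. The \emph{cost} $\tau(K)$ is the least number of elementary kernels that sum to $K$.
\end{definition}

View $K$ as a $dc'\times c$ matrix, and split each term of its singular value decomposition, with singular value $s$, into $\lceil s\rceil$ equal parts. This gives
\begin{equation}\label{eq:cost}
\tau(K)\le r+\sqrt r\,\|K\|_2\qquad\text{for any }r\ge\min\{c,dc'\}.
\end{equation}

For $M\ge1$, an \emph{$(h,M)$-family} is a set $\cX\subseteq[-M,M]^{m\times c}$ that is the image of a subset of $[-1,1]^h$ under a map that is $M$-Lipschitz for the maximum norms. A single batch corresponds to $h=0$.

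\subsubsection*{Approximating a single-layer CNN}

\begin{lemma}[Filter pruning of a block]\label{lem:block}
Let $\cX$ be an $(h,M)$-family and let $n\ge C(h+mc')\log(nMc/\eps)$. With probability at least $1-\eps$, for every $X\in\cX$ and every $K\in\R^{\sqrt d\times\sqrt d\times c\times c'}$ with $\tau(K)\le\gamma n$, some $S\subseteq[n]$ satisfies $\nmax{N_S(X)-K*X}\le\eps$.
\end{lemma}

\begin{proof}
First fix $X$ and $K$, and put $\Psi(u,v)=u*\relu(v*X)\in\R^{mc'}$. The vectors $\Psi(u_i,v_i)$ are i.i.d. They are symmetric because $\Psi$ is linear in $u$, and their expected maximum norm is at most $R=m^2cc'M$.

Consider an elementary kernel given by $\alpha$ and $\beta$. It maps $X$ to $\alpha*(\beta*X)$, where we regard $\beta$ as a $\sqrt{d'}\times\sqrt{d'}$ filter supported at position $(1,1)$. By Lemma~\ref{lem:coupling}, there are two independent couplings $(u,u')$ and $(v,v')$ of standard normal tensors such that $u-u'=\alpha$ and $v-v'=\beta$ with probability at least $1/4$. Each of the four pairs
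\[
(u,v),\qquad(-u',v),\qquad(u,-v'),\qquad(-u',-v')
\]
has the law of $(u_1,v_1)$, and so does its negative. As in \citet{Mal20}, we use $\relu(t)-\relu(-t)=t$, which here gives
\[
\Psi(a,a')+\Psi(-a,-a')=a*(a'*X).
\]
The sum of $\Psi$ over the four pairs and their negatives is therefore $(u-u')*((v-v')*X)$. So $\alpha*(\beta*X)$ is $(8,1/4)$-attainable, and $K*X$ is a sum of $\tau(K)$ such vectors. By Theorem~\ref{thm:mrss}, except with probability $e^{-\gamma n}$, some $S$ satisfies
\begin{equation}\label{eq:fixed}
\nmax{N_S(X)-K*X}\le\eps/4.
\end{equation}

We now make this uniform. Let $\Lambda_0=2nm^2cc'/\eps$ and $P=\lceil8\Lambda_0M/\eps\rceil$. By \eqref{eq:lip}, we have $\Lambda\le\Lambda_0$ except with probability $\eps/2$. Every admissible $K$ has $\|K\|_1\le n\sqrt{dcc'}\le\Lambda_0$.

Cut $[-1,1]^h$ into $P^h$ equal cubes. This gives at most $P^h$ batches $X_0\in\cX$ such that every $X\in\cX$ is within $\eps/(4\Lambda_0)$ of one of them. For each $X_0$, cut $[-\Lambda_0M,\Lambda_0M]^{mc'}$ into $P^{mc'}$ equal cubes. This gives at most $P^{mc'}$ admissible kernels $K_0$ such that every $K*X_0$ is within $\eps/4$ of some $K_0*X_0$.

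As $m,c'\le n$, we have $\log P=O(\log(nMc/\eps))$. Hence \eqref{eq:fixed} holds for all pairs $(X_0,K_0)$ except with probability $P^{h+mc'}e^{-\gamma n}\le\eps/2$. Given $(X,K)$, take the set $S$ of the corresponding pair $(X_0,K_0)$. Consecutive terms of
\[
N_S(X),\quad N_S(X_0),\quad K_0*X_0,\quad K*X_0,\quad K*X
\]
then differ by at most $\eps/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
Apply Lemma~\ref{lem:block} to each pair of layers $2i-1,2i$, with accuracy $\eps/\ell$ and the $(mc_{i-1},2)$-family $[-2,2]^{m\times c_{i-1}}$. All $\ell$ conclusions hold with probability at least $1-\eps$. By \eqref{eq:cost}, $\tau(K^{(i)})\le2c_{i-1}\le\gamma n_i$.

Fix $f$ and $X$. Let $X^{(i)}$ be the output of layer $i$ of $f$, so that $\nmax{X^{(i)}}\le1$. We prune the blocks in order and write $\widetilde X^{(i)}$ for the output of layer $2i$, with $\widetilde X^{(0)}=X^{(0)}=X$. Suppose that $\nmax{\widetilde X^{(i-1)}-X^{(i-1)}}\le(i-1)\eps/\ell$. Then $\nmax{\widetilde X^{(i-1)}}\le2$, so block $i$ can be pruned to map $\widetilde X^{(i-1)}$ within $\eps/\ell$ of $K^{(i)}*\widetilde X^{(i-1)}$. Both $\relu$ and convolution with $K^{(i)}$ are $1$-Lipschitz. Hence $\nmax{\widetilde X^{(i)}-X^{(i)}}\le i\eps/\ell$, and the theorem follows by induction.
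\end{proof}

\subsubsection*{Approximating targets of any size}

On a given batch, Lemma~\ref{lem:interp} replaces any local map by a three-layer CNN with hidden widths $4$ and $O(m)$. Theorem~\ref{thm:filter} would spend about $m^2$ filters on each side of the wide layer. On its output side, we avoid this by using a family with $h=O(m)$. On its input side, we use the fact that non-negative filters act linearly on non-negative inputs, as in \citet{dCNV22}.

\begin{lemma}[Non-negative inputs]\label{lem:linear}
Consider a block from $4$ to $c'$ channels with $d=d'=1$ and $n\ge Cc'\log(n/\eps)$. With probability at least $1-\eps$, for every $1\times1$ kernel $A\in\R^{c'\times4}$ with $\tau(A)\le\gamma n$, there is an $S$ such that $\nmax{N_S(Y)-A*Y}\le\eps\nmax Y$ for all batches $Y\ge0$.
\end{lemma}

\begin{proof}
Let $\Psi(u,v)=uv^{\top}$ if $v\ge0$ entrywise, and $\Psi(u,v)=0$ otherwise. The vectors $\Psi(u_i,v_i)\in\R^{4c'}$ are i.i.d.\ and symmetric, with expected maximum norm at most $4c'$.

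Let $\alpha\beta^\top$ be elementary. Lemma~\ref{lem:coupling} gives two independent couplings such that $u-u'=\alpha$, $v-v'=\beta$ and $v,v'\ge0$ with probability at least $p_0/2$. On this event,
\[
\Psi(u,v)+\Psi(-u',v)+\Psi(-u,v')+\Psi(u',v')=\alpha\beta^\top .
\]
So elementary kernels are $(4,p_0/2)$-attainable.

The admissible kernels lie in $[-n,n]^{4c'}$, so they contain an $\eps/8$-net of size at most $\lceil16n/\eps\rceil^{4c'}$. Apply Theorem~\ref{thm:mrss} with accuracy $\eps/8$ to each point of the net. With probability at least $1-\eps$, every admissible $A$ is then within $\eps/4$ of some $A_S=\sum_{i\in S}\Psi(u_i,v_i)$. Remove from $S$ the indices for which $v_i\ge0$ fails, which leaves $A_S$ unchanged. Now $N_S(Y)=A_S*Y$ for all $Y\ge0$, and the claim follows because there are four input channels.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}(a) and (b)]
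Let $m'=m+O(1)$ be as in Lemma~\ref{lem:interp}. Keep only the first $4$ filters of layer $2$ and the first $m'$ filters of layer $4$. What remains is a sequence of three blocks, from $c_0$ to $4$, from $4$ to $m'$, and from $m'$ to $c$ channels.

Given $f\in\cL_{d,L}$ and $X$, apply Lemma~\ref{lem:interp} to the $m$ patches of $X$. We obtain a $\sqrt d\times\sqrt d$ kernel $W$ and $1\times1$ kernels $A,B$ such that
\[
f(X)=B*Z,\qquad Z=\relu(A*Y),\qquad Y=\relu(W*X),
\]
and
\[
\bigl(2\sqrt m\,\|W\|_2\bigr)\bigl(2\|A\|_2\bigr)\bigl(\sqrt c\,\|B\|_2\bigr)\le CLcm^3\log(2m).
\]
Multiplying the kernels by positive numbers with product one preserves the output. So we may make the three factors equal; if one vanishes, we set all three kernels to zero. Each factor is then at most
\[
Cm\bigl(Lc\log(2m)\bigr)^{1/3}\le Cm\bigl(\sqrt L+c\log(2m)\bigr).
\]
Apply \eqref{eq:cost} with $r=4m$, $r=4$ and $r=c$, respectively. If the constant in the hypothesis on $n$ is large, all three kernels have cost at most $\gamma n$. In particular, their entries lie in $[-n,n]$, and $\nmax Y\le M_0:=nmc_0$.

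The batch $Z$ is an $8nM_0$-Lipschitz function of $(A/n,Y/M_0)\in[-1,1]^{4m'+4m}$, and it is bounded by $4nM_0$. It therefore belongs to a $(4m'+4m,\,8nM_0)$-family $\mathcal Z$ that depends on neither $f$ nor $X$.

Put $\Lambda_*=5n^3/\eps$ and $\eps'=\eps/(5\Lambda_*^2M_0)$, so that $\log(1/\eps')=O(\log(nc_0/\eps))$. We require the following events.
\begin{itemize}
\item All pruned versions of the second and third blocks are $\Lambda_*$-Lipschitz. By \eqref{eq:lip}, this fails with probability at most $2\eps/5$.
\item The first block satisfies Lemma~\ref{lem:block} with accuracy $\eps'$. In case (a) the family is $\{X\}$, with $h=0$. In case (b) it is $[-1,1]^{m\times c_0}$, with $h=mc_0$.
\item The second block satisfies Lemma~\ref{lem:linear} with accuracy $\eps'$.
\item The third block satisfies Lemma~\ref{lem:block} with accuracy $\eps'$ for the family $\mathcal Z$.
\end{itemize}
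The hypothesis on $n$ implies those of the lemmas, so all the events hold with probability at least $1-2\eps/5-3\eps'\ge1-\eps$.

Prune the first block for the pair $(X,W)$, the second for $A$, and the third for $(Z,B)$. On the exact inputs $X$, $Y$ and $Z$, their errors are at most $\eps'$, $M_0\eps'$ and $\eps'$. Each later block amplifies an error by at most $\Lambda_*$. The total error is at most $(\Lambda_*^2+\Lambda_*M_0+1)\eps'\le\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:memo}]
The first layer is rotation invariant, so we may work in the span of the data and assume $c_0\le m$. By Lemma~\ref{lem:extension}, every labelling is realised by a map in $\cL_{1,L}$ with $L=1+2/\Delta$. Apply Theorem~\ref{thm:universal}(a) with $D=c=1$. Conversely, one subnetwork fits a set of labellings of volume at most $(2\eps)^m$, so at least $\eps^{-m}$ subnetworks are needed.
\end{proof}

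\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:universal}(c)]
Give pixel $i$ the value $(\cos(i/m),\sin(i/m),0,\ldots,0)$. These unit vectors are at pairwise distance at least $1/(2m)$. By Lemma~\ref{lem:extension} and scaling, every element of $[-\frac1{5m},\frac1{5m}]^{m\times c}$ equals $f(X)$ for some $f\in\cL_{1,1}\subseteq\cL_{d,L}$. Comparing volumes gives $|\cG(N')|\ge(5m\eps)^{-mc}$. Each element of $\cG(N')$ is specified by a set of hidden filters, and the bound follows.
\end{proof}

Theorem~\ref{thm:lower} concerns a single target, so counting targets does not help. Instead, we place the pixels so that the filters must cancel separately within many small groups.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $n=n_1$, $c=c_1$ and $\kappa=\eps^{1/4}$. The hypothesis gives $\eps\le\gamma^8$ and $n^2\kappa\le\gamma^2$. Let $x(\omega)=(\cos\omega,\sin\omega,0,\ldots,0)$. Almost surely, $\langle v_i,x(\omega)\rangle$ changes sign at exactly one point $\omega_i\in(0,\pi)$, and these points are independent and uniform. Except with probability $O(n^2\kappa)=O(\gamma^2)$, the points $0,\pi,\omega_1,\ldots,\omega_n$ are more than $\kappa$ apart and $|v_{i,1}|\ge\kappa$ for all $i$. Condition on such a first layer.

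Sort the filters by $\omega_i$ and split them into $J=\min\{n,\lfloor m/2\rfloor-1\}$ non-empty consecutive groups $I_1,\ldots,I_J$, as evenly as possible. Since $\lfloor m/2\rfloor-1\ge m/5$, for small $\gamma$ we have
\[
|I_j|\le1+5n/m\le1+\tfrac c4\log_2(1/\eps).
\]
Consider the $J+1$ open intervals of $(0,\pi)$ that lie before, between and after the groups, numbered from $0$ to $J$. In each, choose two angles at distance $\kappa$. Let $X$ contain the corresponding $2J+2\le m$ pixels $x(\omega)$, with all other pixels zero.

Suppose that $\nmax{N_S(X)-f(X)}\le\eps$. On interval $j$, the error at $x(\omega)$ has the form $a_j\cos\omega+a_j'\sin\omega$, with $a_j,a_j'\in\R^c$. Solving for $a_j$ from the two chosen angles gives $\nmax{a_j}\le2\eps/\sin\kappa\le4\eps/\kappa$. In particular, $S$ is not empty, since otherwise $\nmax{a_0}=1$.

As $\omega$ passes $\omega_i$, filter $i$ switches off if $v_{i,1}>0$ and switches on otherwise. Hence
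\[
a_{j-1}-a_j=\sum_{i\in S\cap I_j}|v_{i,1}|\,u_i .
\]
So some non-empty subset $S'$ of some group satisfies $\nmax{\sum_{i\in S'}|v_{i,1}|u_i}\le8\eps/\kappa$. For a fixed $S'$, the $c$ coordinates of this sum are independent normals of variance at least $\kappa^2$. The inequality thus has probability at most $(7\eps/\kappa^2)^c=(7\sqrt\eps)^c$. There are at most $2n\eps^{-c/4}$ choices of $S'$. The probability that a suitable $S$ exists is therefore at most $2n(7\kappa)^c\le14n\kappa\le14\gamma^2$. Taking $\gamma$ small completes the proof.
\end{proof}

\section{Limitations and future work}

Our results concern existence. We give no efficient way to find the filters, and their choice uses the target's behaviour on the given input. The theorems describe what an ideal gating mechanism could express, and they do not yield faster inference. Theorem~\ref{thm:universal} suggests that a theory of practical dynamic pruning must also restrict the complexity of the gate.

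The upper and lower bounds match when $\eps$ is polynomially small in the other parameters and $L$ is bounded. For the statements that are uniform in $X$, they match only when $c_0$ is also at most a constant multiple of the number of output channels. We do not know whether the term $mc_0$, which comes from a net over the inputs, is necessary. Theorem~\ref{thm:lower} concerns two-layer networks, and we do not claim that six layers are the minimum in Theorem~\ref{thm:universal}. Our constants are large.

Finally, Theorem~\ref{thm:mrss} does not prescribe the size of the subset, and it uses exact symmetry. Attention heads and experts also contribute additively through symmetric output weights, so it would be interesting to determine their attainable vectors.

\appendix
\section{Technical tools}\label{app:tools}

\subsection{Couplings}

\begin{lemma}\label{lem:coupling}
Let $\alpha\in\R^k$ with $\|\alpha\|_2\le1$. There is a coupling $(g,g')$ of two standard normal vectors with $\Pr[g-g'=\alpha]\ge1/2$. If $k=4$, it also satisfies
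\[
\Pr[g-g'=\alpha,\ g\ge0,\ g'\ge0]\ge p_0:=(2\pi)^{-2}e^{-18}.
\]
\end{lemma}

\begin{proof}
Let $\psi$ be the standard normal density on $\R^k$, and take the maximal coupling of $g$ and $g'+\alpha$. For every Borel set $E$,
\[
\Pr[g=g'+\alpha,\ g\in E]=\int_E\min\{\psi(x),\psi(x-\alpha)\}\,dx .
\]
For $E=\R^k$ this equals $2\Pr[g_1\ge\|\alpha\|_2/2]>1/2$. For $k=4$ and $E=[1,2]^4$, both $x$ and $x-\alpha$ lie in $[0,3]^4$, where $\psi\ge p_0$.
\end{proof}

\subsection{Homogeneous interpolation}

The point of the next lemma is that its bound does not depend on how close the data points are to each other.

\begin{lemma}\label{lem:interp}
There is a universal integer $k_0$ such that the following holds with $m'=m+k_0$. Let $\Phi\colon\R^q\to\R^c$ be positively homogeneous with $L$-Lipschitz coordinates, and let $x_1,\ldots,x_m\in\R^q$. There are $W\in\R^{4\times q}$, $A\in\R^{m'\times4}$ and $B\in\R^{c\times m'}$ such that $B\relu(A\relu(Wx_i))=\Phi(x_i)$ for all $i$ and
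\[
\|W\|_2\|A\|_2\|B\|_2\le CL\sqrt c\;m^{5/2}\log(2m).
\]
\end{lemma}

\begin{proof}
Write $|\cdot|$ for the Euclidean norm. We may assume $L=1$ and, by adding a dummy coordinate, $q\ge2$. By homogeneity, it suffices to interpolate on the directions of the non-zero points. Let $P$ consist of these unit vectors and of the vertices of a regular $k_1$-gon on the unit circle of a fixed plane, where $k_1\ge8$ is a constant chosen below. Put $\bar m=m+k_1$.

\paragraph{Projection to the plane.}
Let $G$ be the orthogonal projection onto the span of $P$, followed by a standard normal $2\times q$ matrix. Almost surely, the vectors $Gx$, for $x\in P$, span distinct rays. For $x,x'\in P$ with $x'\ne\pm x$, write $x'=x\cos\alpha+e\sin\alpha$, where $e\perp x$ is a unit vector and $\alpha\in(0,\pi)$. Then $g=Gx$ and $g'=Ge$ are independent standard normal vectors in $\R^2$. Their angle $\omega$ is uniform on $[0,\pi]$ and independent of their lengths. Define
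\[
\Gamma_{x,x'}=\frac1{\sin\omega}\Bigl(\frac3{|g|}+\frac1{|g'|}\Bigr),\qquad\Gamma=\sum_{x'\ne\pm x}\Gamma_{x,x'} .
\]
We claim that each of the following has probability at least $3/4$:
\begin{enumerate}
\item[(i)] $\|G\|_2^2\le8(m+2)$;
\item[(ii)] the angular gap between any two cyclically consecutive rays is at most $\pi/2$;
\item[(iii)] $\Gamma\le Cm^2\log(2m)$.
\end{enumerate}
The span of $P$ has dimension at most $m+2$, so (i) follows from Markov's inequality. The restriction of $G$ to the fixed plane is a standard normal $2\times2$ matrix, hence almost surely invertible. The largest gap between the rays of the polygon therefore tends to zero almost surely as $k_1\to\infty$. This gives (ii) for a universal $k_1$.

For (iii), let $s=1-1/\log\bar m\in[1/2,1)$. We have $\E(\sin\omega)^{-s}\le\int_0^1t^{-s}dt=\log\bar m$ and $\E|g|^{-1}=\sqrt{\pi/2}$. By Jensen's inequality, $\E\,\Gamma_{x,x'}^s\le6\log\bar m$. Since $t\mapsto t^s$ is subadditive, $\E\,\Gamma^s\le6\bar m^2\log\bar m$. With probability at least $3/4$, we thus have $\Gamma\le(24\bar m^2\log\bar m)^{1/s}$. This implies (iii), because $1/s\le1+2/\log\bar m$.

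Fix a $G$ with distinct rays that satisfies (i)--(iii).

\paragraph{Interpolation.}
Let $F\colon\R^2\to\R^c$ be the continuous map that is linear on each cone between consecutive rays and satisfies $F(Gx)=\Phi(x)$ for $x\in P$. Consider the cone spanned by $Gx$ and $Gx'$. By (ii), $\langle Gx,Gx'\rangle\ge0$, so $x'\ne-x$. Let $a$ be the gradient of the coordinate $F_k$ on this cone. Then
\[
|\langle a,g\rangle|=|\Phi_k(x)|\le1,\qquad
\langle a,g'\rangle=\frac{\Phi_k(x')-\Phi_k(x)\cos\alpha}{\sin\alpha}.
\]
If $\cos\alpha\ge0$, the numerator equals $\Phi_k(x')-\Phi_k(x\cos\alpha)$, so $|\langle a,g'\rangle|\le1$. If $\cos\alpha<0$, then $\langle g,g\cos\alpha+g'\sin\alpha\rangle\ge0$ gives $|\cot\alpha|\le|g'|/|g|$, and so
\[
|\langle a,g'\rangle|\le\frac{1+|\cos\alpha|}{\sin\alpha}\le1+2|\cot\alpha|\le1+\frac{2|g'|}{|g|}.
\]
In both cases, Cramer's rule yields
\begin{equation}\label{eq:grad}
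|a|\le\frac{|\langle a,g\rangle|\,|g'|+|\langle a,g'\rangle|\,|g|}{|g|\,|g'|\sin\omega}\le\Gamma_{x,x'} .
\end{equation}

\paragraph{Representation by ReLUs.}
Consider one of our rays $\varrho$ that does not lie on an axis. Write its direction as $(s_1\cos\vartheta,s_2\sin\vartheta)$, with signs $s_1,s_2$ and $\vartheta\in(0,\pi/2)$, and put
\[
F_\varrho(y)=\relu\bigl(\relu(s_1y_1)\sin\vartheta-\relu(s_2y_2)\cos\vartheta\bigr).
\]
This function is linear on each of the other three quadrants. In the quadrant of $\varrho$, it is linear on both sides of $\varrho$, and its gradient jumps by a unit normal to $\varrho$. By continuity, the gradient of each $F_k$ also jumps by a vector normal to $\varrho$. Hence there are $b_\varrho\in\R^c$ such that $\widehat F=F-\sum_\varrho b_\varrho F_\varrho$ is linear on each closed quadrant. Each cone borders two rays, so \eqref{eq:grad} gives $\sum_\varrho\nmax{b_\varrho}\le2\Gamma$. With $e_1,e_2$ the standard basis, we also have
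\[
\widehat F(y)=\sum_{i\in\{1,2\}}\sum_{\zeta=\pm1}\widehat F(\zeta e_i)\,\relu(\zeta y_i),\qquad\nmax{\widehat F(\zeta e_i)}\le3\Gamma .
\]

Let $W$ be obtained by stacking $G$ and $-G$, so that $\|W\|_2\le4\sqrt{m+2}$. With $k_0=k_1+4$, and adding zero terms if necessary, we have shown that
\[
F(Gx)=\sum_{j=1}^{m'}b_j\,\relu\bigl(\langle a_j,\relu(Wx)\rangle\bigr),\qquad|a_j|=1,\qquad\sum_j|b_j|\le14\sqrt c\,\Gamma .
\]
Let $A$ have rows $|b_j|^{1/2}a_j$, and let $B$ have columns $|b_j|^{-1/2}b_j$, taken to be zero when $b_j=0$. Then $\|A\|_2\|B\|_2=\sum_j|b_j|$, and (iii) concludes the proof.
\end{proof}

\subsection{Supporting results}

\begin{lemma}\label{lem:extension}
Let $x_1,\ldots,x_m$ be unit vectors at pairwise distance at least $\Delta$, and let $y\in[-1,1]^m$. There is a positively homogeneous $(1+2/\Delta)$-Lipschitz function $\Phi$ with $\Phi(x_i)=y_i$ for all $i$.
\end{lemma}

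\begin{proof}
Let $\Phi_0(x)=\sum_iy_i\,\relu(1-2|x-x_i|/\Delta)$. At most one term is non-zero at any point, so $\Phi_0$ is bounded by $1$ and is $(2/\Delta)$-Lipschitz. Put $\Phi(0)=0$ and $\Phi(x)=|x|\,\Phi_0(\hat x)$, where $\hat x=x/|x|$. For $|x|\ge|x'|>0$,
\[
|\Phi(x)-\Phi(x')|\le|x|-|x'|+\frac2\Delta\,|x'|\,|\hat x-\hat x'|\le\Bigl(1+\frac2\Delta\Bigr)|x-x'|,
\]
because $|x-x'|^2=(|x|-|x'|)^2+|x|\,|x'|\,|\hat x-\hat x'|^2$.
\end{proof}

\end{document}
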